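\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The critical window of a quenched neural network with noise and
non-negative weights: an exact scaling law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary state of the noisy neural network of Huepe and
Aldana-Gonz\'alez is studied for a fixed random realization with $N$
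elements. The weights are independent and non-negative, and the mean-field
bifurcation is assumed to be continuous and non-degenerate. For noise levels
$\eta$ within $N^{-\delta}$ of the critical value $\eta_c$, with $\delta>0$
arbitrary, the order parameter is proved to be asymptotic in probability to
$N^{-1/4}\cS(\xi_N)$. The function $\cS$ is explicit, and $\xi_N$ is a
multiple of $\sqrt N(\eta_c-\eta)$ plus a shift determined by the network.
The square-root law of the infinite system is one asymptote of $\cS$. The
shift is asymptotically Gaussian with an explicit variance. In the critical
window, the quenched and annealed networks have the same limit exactly when
this variance vanishes. This is the case for equal weights, but not for
uniformly distributed weights.
\end{abstract}

\section{Introduction}

Random networks of threshold elements are among the simplest systems without
detailed balance in which noise destroys order. Huepe and Aldana-Gonz\'alez
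\cite{HA} considered $N$ binary elements, each following a weighted majority
of $K$ randomly chosen elements and making an error with probability $\eta$.
Treating the inputs of an element as independent, they derived a polynomial
recursion for the magnetization. Its fixed points give, just below a critical
noise $\eta_c$, the order parameter
\begin{equation}\label{eq:HA}
\Psi\simeq\frac{2a_1}{\sqrt{|a_3|}}\,(\eta_c-\eta)^{1/2},
\end{equation}
where $a_1$ and $a_3$ depend on the distribution of the weights. Their
simulations depart from this law near $\eta_c$, which they attributed to
finite size. They also argued that it is immaterial whether the connections
are kept fixed (\emph{quenched}) or redrawn at each step (\emph{annealed}, as
in \cite{DP}).

The recursion is exact if $N\to\infty$ at a fixed time, since the ancestors
of a typical element then form a tree \cite{DGZ}. Mozeika and Saad \cite{MS}
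derived it in this limit for general noisy Boolean networks, and Capannoli et
al.\ \cite{CCMQ} proved a transition for a related dynamics on random
digraphs at times $o(\log N)$. Near $\eta_c$, however, the magnetization
evolves over a number of steps that is a power of $N$, and the ancestors
overlap completely. For the closely related majority-vote model, simulations
on directed random graphs give finite-size exponents near $1/4$ and $1/2$
\cite{LSS}, and a heuristic theory locates the transition by a leading
eigenvalue \cite{HCS}. Non-Gaussian critical limits have been proved for
mean-field models \cite{EN,Da} and for reaction--diffusion processes
\cite{DL,CLT}. The closest result that we know on quenched sparse graphs is
due to Prodromidis and Sly \cite{PS}. It concerns the equilibrium Ising model
at its critical temperature, where the limit law is deterministic on random
regular graphs and random on Erd\H os--R\'enyi graphs.

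We determine the order parameter of the quenched network near $\eta_c$, with
the time average taken at finite $N$. We assume non-negative weights and a
continuous, non-degenerate mean-field bifurcation; both examples of \cite{HA}
satisfy these conditions. A single formula then holds for
$|\eta-\eta_c|\le N^{-\delta}$. It yields (\ref{eq:HA}) for the stationary
quenched network when $N^{-1/2}\ll\eta_c-\eta\le N^{-\delta}$, it gives the
exact rounding of the transition, and it decides when the quenched and
annealed networks agree in the critical window. There is no Gibbs measure to
work with, so the proof is dynamical. Its main object is the expected state
of the network a time of order $\log N$ ahead.

Section \ref{sec:model} defines the model, and section \ref{sec:result}
states the scaling law. The proof occupies section \ref{sec:proof}. Section
\ref{sec:examples} checks the hypotheses and evaluates the constants in
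examples, and section \ref{sec:concl} lists what remains open.

\section{Definition of the model}\label{sec:model}

Fix $K\ge3$. Each element $v\in\{1,\dots,N\}$ has linkages $v_1,\dots,v_K$,
uniform in $\{1,\dots,N\}$, and weights $c_{v1},\dots,c_{vK}\ge0$ with a
fixed common law. All these variables are independent, and $\PP,\EE$ refer to
them. The input function of $v$ is
\[
f_v(x)=\Sign\Big(\sum_{j=1}^Kc_{vj}x_j\Big),\qquad x\in\{\pm1\}^K,
\]
with $\Sign0=0$. We extend it to $[-1,1]^K$ as a multi-affine function (affine
in each variable). It is odd and non-decreasing.

Let $0<\eta<1/2$ and $\theta=1-2\eta$. Define
$\Phi_v(y)=\theta f_v(y_{v_1},\dots,y_{v_K})$ for $y\in[-1,1]^N$. Given the
state $\sigma(t)\in\{\pm1\}^N$, the values $\sigma_v(t+1)$ are independent
with means $\Phi_v(\sigma(t))$. This is the rule of \cite{HA}, with ties
decided by a fair coin. For each network it is a Markov chain with a
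transition operator $P$ and a unique stationary law $\pi$. We write $E_x$ and
$E_\pi$ for expectations over the chain.

The mean-field recursion is $s\mapsto G(s)=\theta F(s)$, where
\[
F(s)=\EE f_v(s,\dots,s)=2(a_1s+a_3s^3+\cdots).
\]
We assume throughout that
\begin{equation}\tag{H}
2a_1>1,\qquad a_3<0,\qquad F(s)<2a_1s\quad\text{for }0<s\le1.
\end{equation}
This is the situation described in \cite{HA}: the ordered solutions disappear
continuously, at a positive noise level, through a non-degenerate
bifurcation. Put
\[
\theta_c=1-2\eta_c=\frac1{2a_1},\qquad b=\frac{|a_3|}{a_1},\qquad
\mu=\frac\theta{\theta_c}=1+4a_1(\eta_c-\eta).
\]

The linearization of $\Phi$ at $0$ is $\mu L$, where
\[
L_{vu}=\sum_{j:\,v_j=u}w_{vj},\qquad w_{vj}=\theta_c\,\partial_jf_v(0)\ge0.
\]
Parseval's identity gives $\sum_jw_{vj}^2\le\theta_c^2<1$. The row sum
$W_v=\sum_jw_{vj}$ has mean $1$. Let $\Lambda$ be the spectral radius of $L$,
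and set
\[
Z_N=\sqrt N(\Lambda-1),\qquad q=\EE\sum_jw_{vj}^2,\qquad
\tau^2=\frac{\Var W_v}{1-q}.
\]

\section{The order parameter and its scaling law}\label{sec:result}

Let $s(t)=N^{-1}\sum_v\sigma_v(t)$. The order parameter of a given network is
\[
\Psi_N=\lim_{n\to\infty}\frac1n\sum_{t=1}^n|s(t)|=E_\pi|s(0)|.
\]
For real $\xi$, let $\nu_\xi$ be the probability law with density proportional
to $\exp(\xi x^2-bx^4/2)$, and let
\[
\cS(\xi)=\int|x|\,\nu_\xi(dx).
\]

\begin{theorem}\label{thm:main}
Suppose that the weights are non-negative and that \textup{(H)} holds. Fix
$\delta>0$, let $\eta=\eta_N$ satisfy $|\eta-\eta_c|\le N^{-\delta}$, and put
\[
\xi_N=4a_1\sqrt N(\eta_c-\eta)+Z_N .
\]
\begin{enumerate}
\item[(a)] $Z_N$ converges in law to a centred Gaussian variable of variance
$\tau^2$.
\item[(b)] $N^{1/4}\Psi_N/\cS(\xi_N)\to1$ in probability.
\item[(c)] Suppose that $\sqrt N(\eta_c-\eta)$ is bounded. Consider the law,
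given the network, of the stationary process
$(N^{1/4}s(\lfloor t\sqrt N\rfloor))_{t\ge0}$ in Skorokhod space. Its
Prokhorov distance from the law of the stationary solution of
\[
dX=(\xi_NX-bX^3)\,dt+d\mathsf B
\]
tends to $0$ in probability. Here $\mathsf B$ is a standard Brownian motion,
and the stationary solution has marginal $\nu_{\xi_N}$.
\item[(d)] If linkages and weights are redrawn at each step, then (b) and (c)
hold with $Z_N$ replaced by $0$.
\end{enumerate}
\end{theorem}

Laplace's method gives $\cS(\xi)\sim(\xi/b)^{1/2}$ and
$\cS(-\xi)\sim(\pi\xi)^{-1/2}$ as $\xi\to+\infty$. Also
$\cS'(\xi)=\Cov_{\nu_\xi}(|x|,x^2)>0$. The theorem therefore has the
following consequences.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, in probability,
\[
\Psi_N\sim\begin{cases}
2a_1|a_3|^{-1/2}(\eta_c-\eta)^{1/2}&\text{if }\sqrt N(\eta_c-\eta)\to+\infty,\\
[4\pi a_1N(\eta-\eta_c)]^{-1/2}&\text{if }\sqrt N(\eta_c-\eta)\to-\infty.
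\end{cases}
\]
If $4a_1\sqrt N(\eta_c-\eta)\to\xi\in\mathbb R$, then $N^{1/4}\Psi_N$ converges
in law to $\cS(\xi+\tau Z)$, with $Z$ standard Gaussian. In this case the
ratio of the quenched and annealed order parameters tends to $1$ in
probability if and only if $\tau=0$.
\end{corollary}

\section{Analytic solution}\label{sec:proof}

We first establish properties of the network, and use them to bound the
correlations created by the dynamics over times of order $\log N$. We then
construct an observable $Y$ that predicts the magnetization, and compute its
drift and its noise. These determine its stationary law.

We write $\la y,y'\ra=N^{-1}\sum_vy_vy'_v$ and
$\|y\|_p^p=N^{-1}\sum_v|y_v|^p$. A star denotes transposition, $\one$ is the
vector of ones, and $\|\cdot\|_{\rm HS}$ is the usual Hilbert--Schmidt norm.
Inequalities between vectors or matrices are entrywise. Constants $C,c>0$ do
not depend on $N$, and ``whp'' means with $\PP$-probability tending to $1$.
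The inequalities of Azuma--Hoeffding, McDiarmid and Efron--Stein are used in
their usual forms \cite{BLM}.

\subsection{The linearized network}\label{sec:linear}

Draw a link of weight $w_{vj}$ from $v$ to $v_j$. Walks follow the links, and
$\cA_t(v)$ is the set of endpoints of the walks of length $t$ from $v$. Balls
and cycles ignore directions unless stated otherwise. Let
$h=\lfloor\kappa\log N\rfloor$, with $\kappa>0$ small enough. We use three
standard facts on sparse random graphs, which follow from breadth-first
exploration (compare \cite{BLeM}).
\begin{enumerate}
\item[(G1)] Whp, every ball of radius $1\le j\le2h$ has at most $C^j\log N$
links.
\item[(G2)] Whp, no ball of radius $2h$ contains two cycles, and at most
$\sqrt N$ contain one.
\item[(G3)] The balls of radius $2h$ around two given elements, with their
input functions, can be coupled with probability at least $1-N^{-1/2}$ to two
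independent copies of the limit tree. In that tree the input functions are
independent, each element has $K$ outgoing links, and for each index $j$ it
receives a Poisson(1) number of links in addition to the link by which it was
discovered.
\end{enumerate}
Consider a function of the ball of radius $o(\log N)$ around $v$ which, under
(G2), is bounded by a fixed power of the size of that ball. Its average over
$v$ differs from its mean on the limit tree by $o_\PP(1)$. Indeed, one can
truncate it at $N^{1/10}$ and use (G3) and Chebyshev's inequality. We call
this the \emph{local law of large numbers}.

Under (G2), the walks of length at most $h$ from $v$ span a tree directed away
from $v$, with at most one extra link. If this link closes a directed cycle,
distinct walks from $v$ with the same endpoint have different lengths.
Otherwise each element is reached by at most two walks, and walks that have
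separated can rejoin only at the head of the extra link. In both cases,
\begin{equation}\label{eq:two}
\text{at most two walks of a given length $t\le h$ join two given elements.}
\end{equation}

Fix $\rho\in(\theta_c,1)$. The next proof adapts the characteristic polynomial
method of Bordenave, Chafa\"\i\ and Garc\'\i a-Zelada \cite{BCG}, applied to
sparse matrices by Coste \cite{Co}. We also apply it to cofactors, in order to
control the powers of $L$.

\begin{lemma}\label{lem:spec}
We have $\Lambda=1+O_\PP(N^{-1/2})$. Whp there are vectors $r,\ell\ge0$ with
$Lr=\Lambda r$, $L^*\ell=\Lambda\ell$, $\la\one,r\ra=\la\ell,r\ra=1$ and
$\la\ell,\one\ra=1+O_\PP(N^{-1/2})$, such that
$\Delta_t=L^t-\Lambda^tr\ell^*/N$ satisfies, uniformly in $t\ge0$,
\[
\|\Delta_t\|_{\rm HS}=O_\PP(\sqrt N)\rho^t,\qquad
\|\Delta_t\one\|_2+\|\Delta_t^*\one\|_2=O_\PP(1)\rho^t .
\]
\end{lemma}

\begin{proof}
Let $\Pi=\one\one^*/N$ and $A=L-\Pi$. The rows of $A$ are independent and
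centred, with covariance $N^{-1}[q(I-\Pi)+(\Var W_v)\Pi]$. Put
\[
D(z)=\det(I-zA),\quad B(z)=(I-zA)^{-1},\quad H=D\,(B-I),\quad
\chi=\la\one,B\one\ra .
\]
Both $D$ and the entries of $H$ are polynomials in $z$ that are affine in each
row of $A$. Second moments of their linear combinations therefore do not
change if the rows are replaced by centred Gaussian rows with the same
covariance. Let $\mathcal O$ be orthogonal with
$\mathcal O\one=(\sqrt N,0,\dots,0)^*$. In the Gaussian case
$\mathcal OA\mathcal O^*$ has independent entries, of variance $\Var W_v/N$ in
the first column and $q/N$ elsewhere.

Expand the determinant and the cofactors over permutations. Distinct monomials
are orthogonal, and one of degree $n$ has second moment at most
$C(q|z|^2/N)^n$. There are at most $N^n$ such monomials in $D$, and at most
$\binom{N-1}{n-1}n!\le nN^{n-1}$ in an entry of $\mathcal OH\mathcal O^*$.
Since $q\le\theta_c^2$, we obtain
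\begin{equation}\label{eq:second}
\EE|D(z)|^2\le C,\qquad \EE|(\mathcal OH(z)\mathcal O^*)_{uv}|^2\le C/N,
\end{equation}
locally uniformly in $|z|<1/\theta_c$. By Cauchy's formula the same bounds
hold with a supremum over $|z|\le1/\rho$ inside the expectation. Moreover $D$
is tight as a holomorphic function on $|z|<1/\theta_c$.

We show that the limit points of $D$ have no zeros. By (\ref{eq:second}) and
$D(0)=1$, each Taylor coefficient of $\chi-1$ tends to $0$ in probability. The
identity $\det(I-zL)=D(z)(1-z\chi(z))$ then gives
$\tr A^j=\tr L^j-1+o_\PP(1)$ for fixed $j$. Whp every closed walk of length
$j$ runs around a single directed cycle, whose length $d$ divides $j$. The
contribution of $d=j$ to $\tr L^j$ has mean tending to $1$ and variance
tending to $jq^j$, because distinct overlapping cycles contribute $O(1/N)$ to
its second moment. Each $d<j$ contributes a mean of at most
$(\EE\sum_iw_{vi}^{j/d})^d\le\theta_c^j$. A limit point of $D$ thus equals
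$\exp(-\sum_j\mathsf t_jz^j/j)$ near $0$, with
$\EE|\mathsf t_j|\le2j\theta_c^j$. This series converges almost surely on
$|z|<1/\theta_c$. Hence $\sup_{|z|\le1/\rho}|D|^{-1}=O_\PP(1)$, and uniformly
on that disc
\begin{equation}\label{eq:res}
\chi=1+O_\PP(N^{-1/2}),\quad \|B\one\|_2+\|B^*\one\|_2=O_\PP(1),\quad
\|B\|_{\rm HS}=O_\PP(\sqrt N).
\end{equation}

Now $(I-zL)^{-1}=B+zB\Pi B/(1-z\chi)$. By Rouch\'e's theorem, the denominator
has whp exactly one zero $z_0$ in the disc. It is real and simple, and
$z_0=1+O_\PP(N^{-1/2})$. The residue theorem gives
\[
L^t=z_0^{-t}\Pi'+\frac1{2\pi i}\oint_{|z|=1/\rho}z^{-t-1}(I-zL)^{-1}dz ,
\]
where $\Pi'$ has rank one and
$\la\one,\Pi'\one\ra=\chi(z_0)/[z_0(\chi(z_0)+z_0\chi'(z_0))]
=1+O_\PP(N^{-1/2})$. So $\Lambda=1/z_0$, and $\Pi'=\lim_t\Lambda^{-t}L^t$ is a
non-negative projection, which we write as $r\ell^*/N$. The integral is
$\Delta_t$, and (\ref{eq:res}) bounds it.
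\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $\tau=0$, then $L$ is stochastic and $Z_N=0$. Let $\tau>0$. The equation
$z_0\chi(z_0)=1$ reads
\[
Z_N=\sum_{j\ge1}\Lambda^{-j}\sqrt N\la\one,A^j\one\ra ,
\]
and $\sup_j\rho^{-j}\sqrt N|\la\one,A^j\one\ra|=O_\PP(1)$ by (\ref{eq:res}).
It suffices to find the limit of the first $n+1$ terms and let $n\to\infty$.
Expand $L^n=(A+\Pi)^n$ and use $(A\one)_v=W_v-1$. The sum of these terms is
then
\[
N^{-1/2}\sum_v\ell^{(n)}_v(W_v-1)+o_\PP(1),\qquad \ell^{(n)}=(L^*)^n\one .
\]
Discard the $O_\PP(1)$ elements lying on closed walks of length at most $2n$,
and condition on the linkages. For a remaining $v$, the factor $\ell_v^{(n)}$
does not involve $f_v$. Of any two remaining summands, one does not involve
the input function of the other's element. The summands are thus centred and
uncorrelated.

On the limit tree $\ell_v^{(n)}$ is compound Poisson with mean $1$, and
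$\EE(\ell_v^{(n)})^2=1+q\,\EE(\ell_v^{(n-1)})^2$. By the local law of large
numbers, the conditional variance tends to $(1+q+\dots+q^n)\Var W_v$. A sum of
at most $N$ variables is asymptotically normal if its variance has order $N$
and both the variables and the degrees of a dependency graph are bounded by
$N^{o(1)}$ \cite[Theorem 2]{Ja}. These conditions hold by (G1).
\end{proof}

\subsection{Propagation along the links}\label{sec:walks}

Fix $T=\lceil C_0\log N\rceil$, with $C_0$ so large that $T\ge h$ and
$\rho^T\le N^{-11}$. Whp $\Lambda^{2T}$ and $\mu^{2T}$ are $1+O(N^{-c})$, and
\begin{equation}\label{eq:rank}
|L^t-\Lambda^tr\ell^*/N|\le N^{-10}\qquad(t\ge T).
\end{equation}
A bound that holds whp with a factor $N^\gamma$ for every $\gamma>0$ also
holds whp with some deterministic factor $N^{o(1)}$. We fix a deterministic
$\omega=N^{o(1)}$, $\omega\ge\log N$, that is large enough for the next two
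lemmas, and write $x\lesssim y$ for $x\le\omega^Cy$. Let
\[
Q=\sum_{t=0}^TL^t(L^t)^* .
\]

\begin{lemma}\label{lem:sums}
Whp, for all $t\le2T$, the row and column sums of $L^t$ are $\lesssim1$ and
its entries are $\lesssim\theta_c^{\min(t,h)}$. The entries of $r$, $\ell$ and
$NL^T$ are $\lesssim1$, and
\begin{equation}\label{eq:Q}
\sum_v\sum_{i\ne j}Q_{v_iv_j}\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $t\le h$ and fix an integer $p$. The $p$th power of the sum of row $v$
(or column $v$) of $L^t$ is a sum over $p$ walks starting (or ending) at $v$.
Their weight is at most the product of the weights of the links in their union
$\mathcal H$. Under (G2), $\mathcal H$ is connected with at most one cycle,
and by (\ref{eq:two}) it comes from at most $(2pt+2)^p$ tuples.

The graph $\mathcal H$ has at most $p+1$ leaves, so all but $O(p)$ of its
elements have exactly one incoming and one outgoing link. It therefore has one
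of $(\log N)^{O_p(1)}$ shapes. For a shape with $n$ elements and $m\ge n-1$
links, the expected total weight of its copies rooted at $v$ is at most
\[
N^{n-1-m}\prod_{u\in\mathcal H}\EE\,W_v^{\,{\rm outdeg}(u)}=O_p(1),
\]
since $\EE W_v=1$. The $p$th moment, restricted to (G2), is thus
$(\log N)^{O_p(1)}$. Markov's inequality with large $p$ bounds all row and
column sums for $t\le h$. The entries are at most $2\theta_c^t$ by
(\ref{eq:two}). Products of boundedly many such powers give the claims for
$t\le2T$. The bounds on $r,\ell,L^T$ follow from (\ref{eq:rank}).

For (\ref{eq:Q}), fix $v$. Let $\tilde L$ be $L$ with row $v$ set to zero, and
form $\tilde Q$ from $\tilde L$. Split each walk that uses this row at its
first visit to $v$. On the event just obtained,
\[
Q_{uu'}\lesssim\tilde Q_{uu'}+\sum_{t\le T}
\big[(\tilde L^t)_{uv}+(\tilde L^t)_{u'v}\big].
\]
That event implies the same row and column bounds for the powers of
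$\tilde L$. These imply that the right side has average $\lesssim1/N$ over
$(u,u')$. Since $(v_i,v_j)$ is uniform and independent of $\tilde L$, the
expectation of $Q_{v_iv_j}$ on the event is $\lesssim1/N$. Sum over $v,i,j$
and use Markov's inequality.
\end{proof}

Near $\eta_c$, the linearization at $0$ controls the Jacobian matrix
$\nabla\Phi^t$ at every point.

\begin{lemma}\label{lem:jac}
Whp, $0\le\nabla\Phi^t(y)\lesssim L^t$ for all $t\le2T$ and $y\in[-1,1]^N$. If
$y\in[-\rho,\rho]^N$, then also $L^t\lesssim\nabla\Phi^t(y)$.
\end{lemma}

\begin{proof}
The function $\partial_jf_v$ is non-negative and multi-affine. Comparing a
product measure with the uniform measure gives
\[
\mu w_{vj}\prod_{i\ne j}(1-|x_i|)\le\theta\,\partial_jf_v(x)\le
\mu w_{vj}\prod_{i\ne j}(1+|x_i|).
\]
By the chain rule, $\nabla\Phi^t$ is a sum over the same walks as $\mu^tL^t$.
The weight of a walk is modified by one factor for each \emph{side link}, that
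is, each of the $K-1$ links not taken at each step.

Fix a small $\gamma>0$ and an integer $d$. Call $u$ \emph{hot} if
$\Phi^d(\one)_u>\gamma$. By monotonicity, $|\Phi^i(y)|\le\Phi^d(\one)$ for
$i\ge d$. Except at $d$ steps of a walk, a side link to an element that is not
hot gives a factor in $[1-\gamma,1+\gamma]$. All factors are at most $2$. They
are at least $1-\rho$ if $y\in[-\rho,\rho]^N$, since $\theta<\rho$ for large
$N$. It is therefore enough to find $d$ such that, with probability at least
$1-\gamma-o(1)$, every walk of length at most $h$ has at most $C\gamma\log N$
side links to hot elements. The weights of all walks of length at most $2T$
then change by factors between $N^{-C\gamma}$ and $N^{C\gamma}$, with $C$
independent of $\gamma$.

The root of a tree of depth $d$ with independent input functions is hot with
probability at most $p=G^d(1)/\gamma$. By (H), $(\theta_cF)^d(1)\to0$ as
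$d\to\infty$, so $p$ is arbitrarily small if $d$ and then $N$ are large.
Count the self-avoiding walks of length $n$ with $m$ marked side links leading
to hot roots of depth-$d$ trees, disjoint from each other and from the walk.
Their expected number is at most $N(K2^K)^np^m$. For directed cycles the bound
is $(K2^K)^np^m$. Take $m=\lceil\gamma\log N\rceil$ for walks and
$m=\lceil\gamma n\rceil$ for cycles. For small $p$, the sum of these bounds
over $n\le h$ is at most $\gamma+o(1)$.

By (G2), the side links of a self-avoiding walk lead to disjoint trees as
above, with at most one exception. For a directed cycle there is no exception.
Finally, any walk of length at most $h$ consists of at most two self-avoiding
walks and some full turns around one directed cycle. This proves the required
bound.
\end{proof}

Set $k=\lceil(\log N\log\omega)^{1/2}\rceil$. Then $k=o(\log N)$, and
$\omega^Cx^k\to0$ for all fixed $C$ and $0<x<1$. Define
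\begin{align*}
b_N&=-\frac\theta N\sum_v\ell_v\sum_{i<j<m}
\partial_i\partial_j\partial_mf_v(0)\,r_{v_i}r_{v_j}r_{v_m},\\
\Gamma_z&=\sum_{(v,j)\ne(v',j'):\ v_j=v'_{j'}=z}
\ell_vw_{vj}\,\ell_{v'}w_{v'j'} .
\end{align*}

\begin{lemma}\label{lem:avg}
In probability, $b_N\to b$ and $\la\one,\Gamma\ra\to1$. There is
$\delta_1\in(0,1/4)$ such that whp
\begin{equation}\label{eq:curve}
\|\Phi^{2T}(s\one)-\Phi^T(G^T(s)\one)\|_1\le N^{-\delta_1}
\qquad\text{for all }s\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:spec} and \ref{lem:sums}, replacing $\ell,r$ by
$(L^*)^k\one,L^k\one$ changes $b_N$ and $\la\one,\Gamma\ra$ by
$\lesssim\rho^k$. The local law of large numbers now applies. On the limit
tree, the factors replacing $\ell_v,r_{v_i},r_{v_j},r_{v_m}$ have mean $1$ and
are independent of each other and of $f_v$. So $b_N\to-2a_3\theta_c=b$. The
links into $z$ form a Poisson family, so the mean of $\Gamma_z$ becomes
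$(\EE W_v)^2=1$.

Call $v$ \emph{regular} if the walks of length at most $h$ from $v$ form a
tree and $\sum_u\sup(\partial_u\Phi^h_v)^2\le\theta_c^{h/2}$. By (G2) and
Lemmas \ref{lem:sums} and \ref{lem:jac}, whp all but $\sqrt N$ elements are
regular. Regularity is determined by the linkages and input functions at depth
less than $h$. Given these, the values $\Phi_u(s\one)$ at the leaves are
independent with mean $G(s)$, and $\Phi_v^h$ is multi-affine. The conditional
mean of $\Phi_v^{h+1}(s\one)$ is therefore $\Phi^h_v(G(s)\one)$.

By McDiarmid's inequality, the deviation from this mean exceeds
$\theta_c^{h/4}\log N$ with probability at most $2e^{-(\log N)^2/2}$. Take a
union bound over $v$ and over a grid of mesh $N^{-2}$ in $s$. The Lipschitz
constants in $s$ are at most $K^{h+1}\le N$. Hence whp
$\|\Phi^{h+1}(s\one)-\Phi^h(G(s)\one)\|_1\le N^{-c}$ for all $s\in[0,1]$. The
maps $\Phi^t$, $t\le2T$, have Lipschitz constants $\lesssim1$ in
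$\|\cdot\|_1$. The same bound thus holds, up to $\omega^C$, with $h$ replaced
by any $t\in[T,2T)$. A telescoping sum gives (\ref{eq:curve}).
\end{proof}

\subsection{Response and correlations}\label{sec:response}

It now suffices to prove parts (b) and (c) of the theorem for a deterministic
sequence of networks satisfying (G1), (G2) and Lemmas
\ref{lem:spec}--\ref{lem:avg}, with each $O_\PP(1)$ bounded by $\omega$. We
fix such a sequence, so only the chain is random from here on. An event is
\emph{overwhelmingly likely} if it fails with probability $O(N^{-C})$ for
every $C$.

Let $m^t(x)=E_x\sigma(t)$. For a function $g$ of the state, let $[g]_u$ be
half the largest change in $g$ caused by flipping element $u$.

\begin{lemma}\label{lem:resp}
The following hold uniformly in $t\le T$ and in the initial state $x$.
\begin{enumerate}
\item[(i)] $[P^tg]_u\lesssim\sum_v[g]_v(L^t)_{vu}$.
\item[(ii)] It is overwhelmingly likely that
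$|g(\sigma(t))-P^tg(x)|\lesssim(\sum_u[g]_u^2)^{1/2}$.
\item[(iii)] If $g:[-1,1]^n\to[-1,1]$ is multi-affine, then for any elements
$u_1,\dots,u_n$,
\[
\big|E_xg(\sigma_{u_1}(t),\dots,\sigma_{u_n}(t))
-g(m^t_{u_1}(x),\dots,m^t_{u_n}(x))\big|\lesssim\sum_{i\ne j}Q_{u_iu_j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the Dobrushin matrices $R_t(v,u)=[m_v^t]_u$. Start two chains
from states differing only at $u$, and couple them monotonically. They
disagree at $v$ at time $t$ with probability at most $R_t(v,u)$. Hence
$[P^tg]_u\le\sum_v[g]_vR_t(v,u)$, and in particular $R_{t+t'}\le R_tR_{t'}$.
It suffices to prove $R_t\lesssim L^t$ for $t\le h$. The first display in the
proof of Lemma \ref{lem:jac} gives $R_1\le CL$.

Call $(v,t)$ \emph{free} if the $K^t$ walks of length $t$ from $v$ have
distinct endpoints. The ancestors of $\sigma_v(t)$ then form a tree in
space-time. So $m_v^t=\Phi_v^t$, and Lemma \ref{lem:jac} gives the bound.

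If $(v,t)$ is not free, let $d$ be minimal with $(v,d)$ not free. By the
discussion before (\ref{eq:two}), there is no directed cycle, and both walks
from $v$ to the head $z$ of the extra link have length $d$. Thus $(u,t-d)$ is
free for every $u\in\cA_d(v)$; otherwise a longer walk would lead from $v$ to
$z$. Now use row $v$ of $R_t\le R_{d-1}R_1R_{t-d}$.

(ii) Reveal the variables $\sigma_u(i)$ one by one, in order of time. The
corresponding martingale increment of $g(\sigma(t))$ is at most
$2[P^{t-i}g]_u$ in absolute value. The row and column bounds show that the
operator norms of $L^{t-i}$ are $\lesssim1$. Apply (i) and the
Azuma--Hoeffding inequality.

(iii) Orthogonality of these increments and (i) give
\[
|\Cov_x(g_1(\sigma(t)),g_2(\sigma(t)))|\lesssim
\sum_{u,u'}[g_1]_u[g_2]_{u'}Q_{uu'} .
\]
Replace the arguments of $g$ by their means, one at a time. The $i$th
replacement changes the expectation by the covariance of $\sigma_{u_i}(t)$
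with $\partial_ig$, which is a function of the later arguments bounded by $1$.
\end{proof}

Part (iii) with $g=f_v$, together with (\ref{eq:Q}), gives a fixed vector
$e\ge0$ such that, for every initial state,
\begin{equation}\label{eq:mf}
|m^{t+1}-\Phi(m^t)|\le e\quad(t\le T),\qquad\|e\|_1\lesssim1/N .
\end{equation}

\subsection{Dynamics of the order parameter}\label{sec:drift}

Define
\[
M=m^T,\qquad Y=\la\ell,M\ra,\qquad\lambda=\mu\Lambda,\qquad\Theta=\Phi^T,
\]
and write $M_t=M(\sigma(t))$, $Y_t=Y(\sigma(t))$. Looking $T$ steps ahead
averages out the fast degrees of freedom, in the manner of a corrector in
homogenization.

By Lemma \ref{lem:resp}(i), $[M_v]_u\lesssim1/N$ and $[Y]_u\lesssim1/N$. Since
$PM=m^{T+1}$, Lemma \ref{lem:resp}(ii) and (\ref{eq:mf}) make it
overwhelmingly likely that
\begin{equation}\label{eq:step}
|M_{t+1}-\Phi(M_t)|\lesssim e+N^{-1/2}\one
\end{equation}
throughout any given time interval of polynomial length. Telescoping with
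Lemma \ref{lem:jac} then gives
\begin{equation}\label{eq:block}
|M_{t+T}-\Theta(M_t)|\lesssim e'+N^{-1/2}\one,\qquad
e'=\sum_{j<T}L^je,\quad\|e'\|_1\lesssim1/N .
\end{equation}

\begin{lemma}\label{lem:small}
For some $\delta_2>0$, the event $\|M\|_1\le N^{-\delta_2}$ is overwhelmingly
likely under $\pi$.
\end{lemma}

\begin{proof}
Let $\varepsilon=2N^{-\delta_1}$, $s_1=\theta$ and
$s_{n+1}=G^T(s_n+\sqrt\varepsilon)$. For large $N$, all the numbers
$s_n+\sqrt\varepsilon$ lie in $[0,\rho]$. We claim that, when
(\ref{eq:block}) holds,
\begin{equation}\label{eq:barrier}
\|(M_{nT}-\Theta(s_n\one))_+\|_1\le\varepsilon\qquad(1\le n\le N).
\end{equation}
For $n=1$ this follows from $M_0\le\theta\one$ and monotonicity. Assume it for
$n$. The two bounds of Lemma \ref{lem:jac}, with (\ref{eq:rank}), give
\begin{align*}
\Theta(M_{nT})-\Theta^2(s_n\one)&\le\omega^C(\varepsilon r+N^{-9}\one),\\
\Theta^2((s_n+\sqrt\varepsilon)\one)-\Theta^2(s_n\one)&\ge
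\omega^{-C}\sqrt\varepsilon\,(r/2-N^{-9}\one).
\end{align*}
Hence $\Theta(M_{nT})\le\Theta^2((s_n+\sqrt\varepsilon)\one)+N^{-8}\one$. Now
(\ref{eq:curve}) and (\ref{eq:block}) give (\ref{eq:barrier}) for $n+1$.

By (H), $\theta_cF(s)\le s-b_0s^3$ on $[0,1]$ for some $b_0>0$. Put
$s_*=N^{-2\delta_2}$, with $0<2\delta_2<\min(\delta/2,\delta_1/6)$. For large
$N$,
\begin{equation}\label{eq:G}
G(s)\le s-b_0s^3/2\qquad(s_*\le s\le1).
\end{equation}
Since $G$ is increasing and $\sqrt\varepsilon=o(s_*^3)$, the sequence $s_n$
decreases by at least $b_0s_*^3/4$ per step until it is below $s_*$, and then
stays there. So $s_N\le s_*$. As $\|\Theta(s_*\one)\|_1\lesssim s_*$, we get
$\|(M_{NT})_+\|_1\lesssim s_*$. The negative part is treated in the same way.
Start the chain from $\pi$ to conclude.
\end{proof}

\begin{proposition}\label{prop:drift}
Under $\pi$, it is overwhelmingly likely that $|Y|\le N^{-c}$ and
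\begin{align}
PY&=\lambda Y-(b+o(1))Y^3+O(N^{-1+o(1)}),\label{eq:drift}\\
s(T)&=(1+o(1))Y_0+O(N^{-1/2+o(1)}).\label{eq:sY}
\end{align}
The error terms are uniform on this event.
\end{proposition}

\begin{proof}
The bound on $Y$ follows from Lemma \ref{lem:small}. Write
$\Phi(y)=\mu Ly+\cN(y)$. Since $f_v$ is odd, on $[-1,1]^N$ we have
\begin{equation}\label{eq:N}
|\cN_v(y)-\cN_v(y')|\le C\sum_{i,j}
\big(y_{v_i}^2+(y'_{v_i})^2\big)\,|y_{v_j}-y'_{v_j}| .
\end{equation}
Extend the stationary chain to negative times, and set
\[
J_i=N^{-1/2}+\max_{-iT\le t\le0}\|M_t\|_1 .
\]
We use only boundedly many $i$, so we may assume $J_i\le2N^{-\delta_2}$.

Let $-iT\le t\le0$. The entries of $\nabla\Theta$ are $\lesssim1/N$ and
$\Theta(0)=0$. So (\ref{eq:block}) and $|M_t|\le1$ give
\begin{equation}\label{eq:point}
|M_t|^p\lesssim J_{i+1}^p\one+e'\qquad(p=1,2,3).
\end{equation}
All degrees are $\lesssim1$, so (\ref{eq:step}) and (\ref{eq:N}) yield
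\[
\|M_{t+1}-\mu LM_t\|_1\lesssim J_{i+1}^3+N^{-1/2}.
\]
Pairing with $\ell$ gives the same bound for $|Y_{t+1}-\lambda Y_t|$. Iterate
both bounds from time $t-T$ to time $t$ and use (\ref{eq:rank}). This gives
\begin{equation}\label{eq:slow}
\|M_t-Y_tr\|_1\lesssim J_{i+2}^3+N^{-1/2}.
\end{equation}
Put $y_0=|Y_0|+N^{-1/2}$. Iterating the bound for $Y$ from $t$ to $0$ gives
$|Y_t|\lesssim y_0+J_{i+1}^3$. Therefore
$J_i\lesssim y_0+N^{-2\delta_2}J_{i+2}$. A bounded number of iterations shows
that $J_2\lesssim y_0$.

At time $0$, equations (\ref{eq:N})--(\ref{eq:slow}) now give
\[
\|\cN(M)-\cN(Yr)\|_1\lesssim y_0^2(y_0^3+N^{-1/2})+N^{-1},\qquad
|\la\ell,\cN(Yr)\ra+b_NY^3|\lesssim y_0^5 .
\]
By (\ref{eq:mf}), $|PY-\lambda Y-\la\ell,\cN(M)\ra|\lesssim1/N$. Considering
separately $|Y|\ge N^{-1/3}$ and $|Y|<N^{-1/3}$, we see that
$\omega^C(y_0^5+y_0^2N^{-1/2})\le o(1)|Y|^3+1/N$. This proves
(\ref{eq:drift}). Finally, $|s(T)-\la\one,M_0\ra|\lesssim N^{-1/2}$ by Lemma
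\ref{lem:resp}(ii), so (\ref{eq:sY}) follows from (\ref{eq:slow}) and
$\la\one,r\ra=1$.
\end{proof}

\subsection{Noise acting on the order parameter}\label{sec:noise}

Let $V(x)=N\Var_xY(\sigma(1))$. Elements with common ancestors are correlated,
and these correlations contribute to $V$ at leading order. Their sum turns out
to equal the value for independent elements.

\begin{proposition}\label{prop:var}
$E_\pi|V-1|\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to depth $k$.} Let
$U(x)=N\Var_x\la\ell,m^k(\sigma(1))\ra$. By Lemma \ref{lem:resp}(i) and the
Efron--Stein inequality, $U,V\lesssim1$. Put $g_j=\la\ell,\cN(m^j)\ra$. By
(\ref{eq:mf}),
\[
\Big|Y-\lambda^{T-k}\la\ell,m^k\ra-\sum_{j=k}^{T-1}\lambda^{T-1-j}g_j\Big|
\lesssim1/N .
\]
Let $k\le j<T$. Flipping $x_u$ changes $m_v^j(x)$ by
$\lesssim(L^j)_{vu}\lesssim\theta_c^k$. By (\ref{eq:N}), it changes $g_j(x)$
by
\[
\lesssim\frac1N\sum_v\sum_{i,i'}
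\big(|m^j_{v_i}(x)|+\theta_c^k\big)(L^j)_{v_{i'}u}.
\]
This is $\lesssim1/N$ for each $u$, and its sum over $u$ is
$\lesssim\|m^j(x)\|_1+\theta_c^k$. Efron--Stein and stationarity give
\[
N\int\Var_xg_j(\sigma(1))\,\pi(dx)\lesssim E_\pi\|m^j\|_1+\theta_c^k .
\]
By Lemma \ref{lem:resp}(ii), it is overwhelmingly likely that
$|m_v^j(\sigma(T-j))-M_v(\sigma(0))|\lesssim\theta_c^{k/2}$. With Lemma
\ref{lem:small}, this gives $E_\pi\|m^j\|_1\lesssim\theta_c^{k/2}$. The
triangle inequality for standard deviations now yields
$E_\pi|V-U|\lesssim\theta_c^{k/4}$, which tends to $0$.

\emph{Step 2: reduction to a uniform initial state.} Write
\[
U=\frac1N\sum_{v,v'}\ell_v\ell_{v'}C_{vv'},\qquad
C_{vv'}(x)=\Cov_x\big(m_v^k(\sigma(1)),m_{v'}^k(\sigma(1))\big).
\]
The term $C_{vv'}$ vanishes unless $\cA_k(v)$ meets $\cA_k(v')$; we call such
pairs \emph{related}. It is bounded by $1$ and depends only on the values of
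$x$ in $\mathcal B_{vv'}=\cA_{k+1}(v)\cup\cA_{k+1}(v')$. By (G1), these sets
have size $N^{o(1)}$. Each element belongs to $N^{o(1)}$ related pairs and to
$N^{o(1)}$ of the corresponding sets. Thus $[U]_u\le N^{-1+o(1)}$, and Lemma
\ref{lem:resp}(ii) gives $E_\pi|U(\sigma(T))-P^TU(\sigma(0))|\to0$.

By (G2), only $N^{1/2+o(1)}$ related pairs lie within distance $k$ of an
element whose ball of radius $2h$ contains a cycle. We may ignore these pairs.
For any other pair, the ball around $v$ is a tree, and it carries a height
function that increases by $1$ along each link. The elements $v,v'$ have the
same height, say $0$. Distinct $u,u'\in\mathcal B_{vv'}$ have height $k+1$ and
are connected through links of smaller height. Walks of length at most $h$
from $u$ and $u'$ therefore cannot meet, and $Q_{uu'}\lesssim\theta_c^h$.

Let $\bar E$ denote expectation when the initial state is uniform. The
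multi-affine extension of $C_{vv'}$ takes the value $\bar EC_{vv'}$ at $0$.
Lemma \ref{lem:resp}(iii) gives
\[
|P^TC_{vv'}(x)-\bar EC_{vv'}|\le N^{-c}+\sum_{u\in\mathcal B_{vv'}}|M_u(x)| .
\]
Summing and using Lemma \ref{lem:small}, we obtain $E_\pi|U-\bar EU|\to0$.

\emph{Step 3: evaluation.} Put $p_j(z)=\bar E[m_z^j(\sigma(0))^2]$. Then
$p_0=1$. Since $m^j_z$ is odd, Efron--Stein gives
$p_k,p_{k+1}\lesssim\theta_c^k$. A pair that we have kept has a unique nearest
common ancestor $z$, at the same depth $d\le k$ from $v$ and $v'$. Their trees
of ancestors intersect exactly in that of $z$.

Let $n\in\{k,k+1\}$, and condition on the initial values in $\cA_{n-d}(z)$.
Then $m_v^n$ and $m_{v'}^n$ are independent. All branches off the walk from
$v$ to $z$ have mean zero, so the conditional mean of $m_v^n$ is
$\mu^d(L^d)_{vz}m_z^{n-d}$, and likewise for $v'$. Under $\bar E$, the state
$\sigma(1)$ is again uniform on $\cA_k(v)\cup\cA_k(v')$. Consequently
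\begin{align*}
\bar EC_{vv'}&=\bar E[m_v^km_{v'}^k]-\bar E[m_v^{k+1}m_{v'}^{k+1}]\\
&=\mu^{2d}(L^d)_{vz}(L^d)_{v'z}\,[p_{k-d}(z)-p_{k+1-d}(z)] .
\end{align*}
The pairs with $d=0$ contribute $o(1)$ to $\bar EU$. For fixed $z$ and
$d\ge1$, we sum over pairs of walks of length $d$ that enter $z$ by different
links. Since $L^*\ell=\Lambda\ell$, the sum of
$\ell_v\ell_{v'}(L^d)_{vz}(L^d)_{v'z}$ over these pairs is
$\Lambda^{2d-2}\Gamma_z$. The factors $\mu^{2d}\Lambda^{2d-2}$ are
$1+O(N^{-c})$, so the sum over $d$ telescopes:
\[
\bar EU=\frac1N\sum_z\Gamma_z\,[p_0(z)-p_k(z)]+o(1)=\la\one,\Gamma\ra+o(1).
\]
Lemma \ref{lem:avg} completes the proof.
\end{proof}

\subsection{Computing the scaling function}\label{sec:scaling}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We have $\sqrt N(\lambda-1)=\xi_N+o(1)$. Passing to a subsequence, assume that
$\xi_N\to\xi\in[-\infty,\infty]$. Put
\[
\gamma=\max(|\lambda-1|,N^{-1/2}),\quad\alpha=\frac{\lambda-1}\gamma,\quad
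\beta=\frac b{N\gamma^2},\quad X=\sqrt{N\gamma}\,Y .
\]
Then $\gamma\le N^{-c}$, $|\alpha|\le1$ and $\beta\le b$. Write one step of the
stationary chain as $X'=X+\gamma\mathcal D+\zeta$, where $\mathcal D$ is a
function of the current state and
\[
E_x\zeta=0,\qquad E_x\zeta^2=\gamma V(x),\qquad
E_x|\zeta|^3\lesssim\gamma^{3/2}.
\]
The last bound follows from $[Y]_u\lesssim1/N$. Proposition \ref{prop:drift}
gives
\[
\mathcal D=\alpha X-(1+o(1))\beta X^3+o(1),\qquad
\gamma|\mathcal D|=o(1+|X|),
\]
and hence $\gamma\mathcal D^2=o(1+X^2+\beta X^4)$. The exceptional event can
be ignored in expectations, since all quantities are polynomially bounded.
Stationarity of $X^2$ and Proposition \ref{prop:var} give
\begin{equation}\label{eq:mom}
1+2E_\pi[\alpha X^2-\beta X^4]=o(1)\,E_\pi[1+X^2+\beta X^4].
\end{equation}

Next, let $\psi$ be smooth, with $(1+|x|)(|\psi|+|\psi''|)+(1+x^2)|\psi'|$
bounded. Apply stationarity to a primitive of $\psi$. Expand it to second
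order in $\zeta$ around $X+\gamma\mathcal D$, and then expand in
$\gamma\mathcal D$. After division by $\gamma$, the bounds above and
Proposition \ref{prop:var} give
\begin{equation}\label{eq:stein}
E_\pi\big[(\alpha X-\beta X^3)\psi(X)+\tfrac12\psi'(X)\big]
=o(1)\,E_\pi[1+\beta X^2].
\end{equation}

Suppose that $\xi<+\infty$. Either $\beta$ has a positive limit, or
$\alpha=-1$ for large $N$. In both cases (\ref{eq:mom}) bounds
$E_\pi[X^2+\beta X^4]$, so $X$ is uniformly integrable. Use (\ref{eq:stein})
with compactly supported $\psi$. Every limit law $\nu$ of $X$ satisfies
$\nu'=2(\alpha x-\beta x^3)\nu$ as a distribution, where $\alpha,\beta$ now
denote their limits. Its density is thus proportional to
$\exp(\alpha x^2-\beta x^4/2)$. If $\xi$ is finite, this means that $N^{1/4}Y$
converges in law to $\nu_\xi$. If $\xi=-\infty$, it gives
$E_\pi|X|\to\pi^{-1/2}$. In both cases
\begin{equation}\label{eq:EY}
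E_\pi|Y|\sim N^{-1/4}\cS(\xi_N).
\end{equation}

Suppose that $\xi=+\infty$, so that $\alpha=1$ and $\beta\to0$. Put
$S=\beta X^2=bY^2/\gamma$. Multiplying (\ref{eq:mom}) by $\beta$ shows that
$E_\pi S^2$ is bounded and that $E_\pi[S-S^2]\to0$. In (\ref{eq:stein}) take
\[
\psi(x)=2e^{-x^2}\int_0^xe^{y^2}dy .
\]
This function satisfies $x\psi+\psi'/2=1$ and $\psi(x)=1/x+O(|x|^{-3})$ at
infinity, so it is admissible. Since $\beta X^3\psi(X)=S+O(\beta)$, we get
$E_\pi[1-S]\to0$. Therefore
\[
E_\pi(1-S)^2=E_\pi[1-S]-E_\pi[S-S^2]\to0 .
\]
So $E_\pi|Y|\sim(\gamma/b)^{1/2}$, which is again (\ref{eq:EY}).

In all cases $E_\pi|Y|\ge N^{-1/2+c}$, so (\ref{eq:sY}) gives
$\Psi_N\sim E_\pi|Y|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Now $\xi$ is finite. Let $X^N_t=N^{1/4}Y_{\lfloor t\sqrt N\rfloor}$. We have
shown that $X^N_0$ converges in law to $\nu_\xi$ and has a bounded fourth
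moment. By (\ref{eq:drift}) and stationarity,
\[
X_t^N=X_0^N+\int_0^t\big(\xi X^N_{t'}-b(X^N_{t'})^3\big)\,dt'
+\mathsf B_t^N+o(1),
\]
where $\mathsf B^N$ is a martingale and the error tends to $0$ in probability,
locally uniformly in $t$. The predictable variation of $\mathsf B^N$ is
$N^{-1/2}\sum_{i<\lfloor t\sqrt N\rfloor}V(\sigma(i))$. It tends to $t$ in
$L^1$ by Proposition \ref{prop:var}. On bounded time intervals, the third
absolute moments of the increments have sum $\lesssim N^{-1/4}$.

By the martingale functional central limit theorem \cite{EK}, $\mathsf B^N$
converges to a Brownian motion independent of the limiting initial value. The
solution of the integral equation depends continuously on its initial value
and on its driving path. So $X^N$ converges to the stationary diffusion with
parameter $\xi$, whose law is continuous in $\xi$. It is overwhelmingly likely
that (\ref{eq:sY}) holds for all time shifts up to $N$, and this transfers the
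limit to $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
In the annealed network, $s(t+1)$ is the average of $N$ conditionally
independent signs with mean $G(s(t))$. Hoeffding's inequality and
(\ref{eq:G}) make $|s|\le s_*$ overwhelmingly likely in the stationary state.
So Propositions \ref{prop:drift} and \ref{prop:var} hold with $Y=s$,
$\lambda=\mu$, $V=1-G(s)^2$, and $T=0$ in (\ref{eq:sY}). The two preceding
proofs apply unchanged.
\end{proof}

\section{Examples of the analytic solution}\label{sec:examples}

We first verify (H) for a class containing both weight distributions studied
in \cite{HA}.

\begin{proposition}
Let $K\ge3$. If the law of the non-negative weights is symmetric and unimodal
about some $m>0$, possibly a point mass, then \textup{(H)} holds.
\end{proposition}

\begin{proof}
Let $c_1,\dots,c_K$ be independent weights. Convolution preserves symmetric
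unimodality, so $\Sigma=\sum_j(c_j-m)$ is symmetric and unimodal. Hence
$g(t)=\EE\Sign(\Sigma+t)$ is odd, and concave on $[0,\infty)$. When exactly
$i$ inputs equal $+1$, the mean of the input function is $p_i=g((2i-K)m)$.

The second differences $d_i=p_{i+1}-2p_i+p_{i-1}$ satisfy $d_{K-i}=-d_i$. By
concavity, $d_i\le0$ for $i>K/2$; when $2i-K=1$ this uses $g(3m)\le3g(m)$.
They do not all vanish. Otherwise $p_1-p_0=2/K$, whereas
\[
p_1-p_0\le2\,\PP(c_1\ge c_2+\dots+c_K)<2/K .
\]
The strict inequality holds because the $K$ events of this form are almost
surely disjoint, and all fail when the weights are close to $m$.

With $x=(1+s)/2$ we have $F(s)=\sum_i\binom Kip_ix^i(1-x)^{K-i}$, and so
\[
F''(s)=\frac{K(K-1)}4\sum_{K/2<i<K}\binom{K-2}{i-1}d_i\,[x(1-x)]^{K-1-i}
\big[x^{2i-K}-(1-x)^{2i-K}\big].
\]
Thus $F''<0$ on $(0,1)$ and $F'''(0)<0$. Since $F(0)=0$ and $F(1)=1$, (H)
follows.
\end{proof}

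For equal weights all input functions coincide, so $\tau=0$ and $Z_N=0$. The
quenched and annealed networks have the same scaling limit. For $K=2n+1$,
\[
F'(s)=K\binom{2n}n4^{-n}(1-s^2)^n,\qquad b=\frac{K-1}6 .
\]
At $\eta=\eta_c$, the theorem gives, in probability,
\[
N^{1/4}\Psi_N\to\cS(0)=\Big(\frac{12}{K-1}\Big)^{1/4}
\frac{\sqrt\pi}{\Gamma(1/4)} .
\]
For the connectivity $K=11$ used in \cite{HA}, $\eta_c\simeq0.3153$ and this
constant is about $0.512$.

For weights uniform on $[0,1]$, one weight exceeds the sum of the others with
positive probability. In that event $W_v=\theta_c<1=\EE W_v$. So $\tau>0$ for
every $K\ge3$. At $\eta_c$, the order parameter varies from one network to
another by an amount comparable to its size, and the annealed network does not
reproduce it. For $K=3$, the input function copies one input with probability
$1/2$ and is the majority rule otherwise. Then $F(s)=(5s-s^3)/4$, and
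\[
\eta_c=\frac1{10},\qquad b=\frac15,\qquad q=\frac{14}{25},\qquad
\tau^2=\frac1{11}.
\]

\section{Conclusions}\label{sec:concl}

For non-negative weights satisfying (H), and for
$|\eta-\eta_c|\le N^{-\delta}$, the stationary order parameter of a typical
network is given by one scaling function. To leading order, the only effect of
freezing the connections is to move the critical noise to
$\eta_c+Z_N/(4a_1\sqrt N)$. This is an exact instance of scaling about a
sample-dependent critical point, as proposed for disordered systems by Wiseman
and Domany \cite{WD}.

Two cases considered in \cite{HA} at the mean-field level are not covered. For
weights of both signs, the monotone coupling of section \ref{sec:response} is
unavailable. For a fixed $\eta<\eta_c$, the linearization at $0$ no longer
controls the dynamics up to factors $N^{o(1)}$. We make no claim about the
stationary quenched network in either case.

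\end{document}
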